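\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{Def}{Definition}[section]
\newcommand{\re}{\mathbb{R}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\step}[1]{\smallskip\noindent{\em #1}}
\def\qed{\hfill\vrule height6pt width6pt depth0pt\medskip}

\begin{document}

\title{On global cycling and accessibility of the core in spatial voting under quota rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study voting by $n$ voters over the policy set $\re^k$, $k\ge2$, when $q$ votes are needed to replace the policy in place and $n/2+1\le q\le n-1$. Pay-offs are smooth, with negative definite Hessians and ideal points, but need not be Euclidean. We find the exact range of McKelvey's global cycling theorem for these rules. The property that every policy can be reached from every policy outside the core by finitely many dominations is generic if and only if $k>2q-n$. In these dimensions it is also generic among the profiles with a non-empty core, so the core is generically accessible. For $k\le 2q-n$ we construct open sets of profiles whose core is non-empty but cannot even be approached from an open set of policies. We do so whenever $q\le kn/(k+1)$, and also whenever $k\ge3$ and $n-q\ge5$. The latter case includes quotas for which Greenberg's theorem guarantees a core. In the plane, if $q>2n/3$, the core can always be approached.
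\end{abstract}

\noindent{\em Keywords:} Spatial Voting Situations; Quota Rules; Core; Accessibility; Global Cycling.

\newpage

\section{Introduction}

A policy in the core of a voting situation stays in place once it has been adopted. To use the core as a prediction, one also wants to know that sincere voting can lead to it. Under majority rule with an odd number of voters and strictly concave pay-offs this is automatic, since a core point beats every other policy. With an even number of voters, or under a supermajority rule, two policies may each fail to beat the other, and the matter is no longer clear.

Bhattacharya and Ciardiello (2026) take up this issue for majority rule with an even number of voters. They show that if preferences are Euclidean then, under some regularity assumptions, a singleton interior core can be reached from every other policy by finitely many dominations. They ask what happens under weaker assumptions. Sengupta and Sengupta (1996) had earlier proved accessibility of the core for transferable utility games.

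Behind this lies an older question: which policies can be reached from a given one? McKelvey (1976) showed that under majority rule with Euclidean preferences and no equilibrium, all of them can. McKelvey (1979) showed that virtually all of them can for general preferences, unless very restrictive conditions hold on the boundary of the reachable set (see also Cohen, 1979). That theorem concerns {\em strong} rules, under which every coalition or its complement wins. As Austen-Smith and Banks (1999) stress, this excludes all supermajority rules. Their extension to other rules is about the {\em weak} top cycle, and so allows steps which do not win a vote.

In this paper we study both questions for general smooth concave pay-offs on $\re^k$, $k\ge2$. There are $n$ voters, every step must win $q$ votes, and $n/2+1\le q\le n-1$. We prove three results.

First, global cycling has a sharp dimension threshold. If $k>2q-n$ then, generically, every policy is accessible from every policy outside the core. This remains generic within the set of profiles having a core, so it says something about the core even where cores are rare. If $k\le2q-n$, global cycling fails on an open set of profiles.

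Second, when $k\le 2q-n$ the core itself can be out of reach. If in addition either $q\le kn/(k+1)$, or $k\ge3$ and $n-q\ge5$, there is an open set of profiles with a non-empty core and a compact region, disjoint from the core, which voting never leaves. In particular, the quota $q>kn/(k+1)$ which guarantees that a core exists (Greenberg, 1979) does not guarantee that voting can get near it.

Third, the plane is an exception to the last statement. For $k=2$ and $q>2n/3$ the core can be approached from everywhere, at every profile.

For majority rule with an even number $n\ge4$ of voters the outcome is as follows. With three or more issues, a non-empty core is generically accessible. With two issues and four voters it can always be approached. With two issues and six or more voters it can be robustly unapproachable.

Dimension thresholds are familiar from the local theory of voting. Schofield (1978, 1983) obtained cycling along continuous paths in sufficiently high dimensions. McKelvey and Schofield (1986) proposed bounds, in terms of $2q-n$, for the dimensions in which a core can survive perturbations. Banks (1995) found an error in their argument, and Saari (1997) obtained the correct bounds. By Saari's results, $2q-n$ is the largest dimension in which an ideal point can robustly belong to the core, while for high quotas other core points survive in larger dimensions. Our first result holds in those dimensions too. Its proof does not use local cycles. We hold $2q-n-1$ voters indifferent, which leaves a majority game among an odd number of voters on a compact manifold, and we apply a version of McKelvey's boundary argument there.

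Section 2 sets out the model. Section 3 contains the results and their proofs. Section 4 records what remains open.

\section{Preliminary definitions, notation and some initial facts}

The set of policies, or points, is $\re^k$ with $k\ge2$. The set of voters is $N=\{1,\dots,n\}$. The quota is an integer $q$ with $n/2+1\le q\le n-1$. This covers majority rule with an even number $n\ge4$ of voters and every supermajority rule short of unanimity. Throughout,
\[
r=n-q\ge1,\qquad m=2q-n=n-2r\ge2 .
\]
Thus $r$ is the number of voters who can be overruled. We write $cl$, $int$ and $bd$ for closure, interior and boundary.

Let $\UU$ be the set of $C^\infty$ functions on $\re^k$ which have a negative definite Hessian everywhere and attain a maximum, at the {\em ideal point}. Such functions tend to $-\infty$ at infinity. A {\em profile} is an element $u=(u_1,\dots,u_n)$ of $\PP=\UU^n$. For $I\subset N$ we write $u_I=(u_i)_{i\in I}$. Voter $i$ {\em approves} the direction $w$ at $x$ if $\nabla u_i(x)\cdot w>0$.

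\begin{Def}[Domination and the core]
The policy $x$ dominates $y$, written $x\succ y$, if $u_i(x)>u_i(y)$ for at least $q$ voters. The core $K$ is the set of undominated policies.
\end{Def}

\begin{Def}[Accessibility]
The policy $x$ is accessible from $y$ if there is a chain $x=y_p\succ\dots\succ y_1\succ y_0=y$ with $p\ge1$. The set of these $x$ is $R(y)$. For $y\notin K$, the core is accessible from $y$ if it meets $R(y)$, and approachable from $y$ if it meets $cl(R(y))$. A profile is globally cycling if $R(y)=\re^k$ for every $y\notin K$.
\end{Def}

\begin{Def}[Trap]
A trap is a compact set $A$ with non-empty interior such that no point outside $int(A)$ dominates a point of $int(A)$.
\end{Def}

If a trap is disjoint from the core, then the core is not approachable from any of its interior points.

We give $\PP$ the topology of uniform convergence on compact sets of the functions and of each of their derivatives. The relation $x\succ y$ is open in $(u,x,y)$, and hence so is accessibility. In particular $K$ is closed and $R(y)$ is open.

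\head{Fact 1} {\em
(i) If $x\ne y$ and $u_i(x)\ge u_i(y)$, then $i$ strictly prefers to $y$ every point strictly between $y$ and $x$, and strictly prefers $y$ to $y+t(y-x)$ for every $t>0$.

(ii) $y\notin K$ if and only if some direction is approved at $y$ by at least $q$ voters.

(iii) If $a\in cl(R(y))$ and $u_i(x)\ge u_i(a)$ for at least $q$ voters, then $x\in cl(R(y))$.

(iv) If $R(y)$ is unbounded then $R(y)=\re^k$.}

\head{Proof.} Parts (i) and (ii) follow from strict concavity. In (iii) we may assume $x\neq a$. Each point strictly between $a$ and $x$ dominates $a$. It therefore dominates the points of $R(y)$ close enough to $a$, and lies in $R(y)$. For (iv), any given policy is unanimously preferred to all sufficiently distant ones. \qed

A strictly concave function attains a maximum if and only if its value at the origin exceeds its maximum on some sphere centred there. This is an open condition, as is negative definiteness of the Hessian on a closed ball. So $\PP$ is a $G_\delta$ subset of a Fr\'echet space, and is completely metrizable.

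Let $\KK\subset\PP$ be the set of profiles with a non-empty core. For all profiles near a given one, the origin dominates everything outside a fixed ball. Hence the core points along a convergent sequence of profiles have a limit point, which is undominated at the limit. So $\KK$ is closed, and is completely metrizable too. A property is {\em generic} in $\PP$, or in $\KK$, if it holds on a dense $G_\delta$ subset of that space.

Finally, call a finite family of vectors $(g_i)$ in $\re^d$ {\em $s$-spread} if, for every $w\ne0$, at least $s$ members satisfy $g_i\cdot w<0$. By compactness of the unit sphere there is then a $c>0$ such that, for every $w$, at least $s$ members satisfy $g_i\cdot w\le-c|w|$. So the property survives small perturbations. It also survives adding members and multiplying members by positive numbers.

\head{Fact 2} (Gale, 1956) {\em For all $d,s\ge1$ there is an $s$-spread family of $2s+d-1$ vectors in $\re^d$.}

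\section{The results and their proofs}

We first recall two known results. The first is our starting point and is not used in the proofs.

\head{Proposition $0$} (Bhattacharya and Ciardiello, 2026) {\em Consider majority rule on a convex policy set with an even number $n\ge4$ of voters. Suppose preferences are Euclidean, with distinct ideal points no three of which are collinear. If the core is a single interior point which is not an ideal point, then it is accessible from every other policy.}

\head{Proposition $0'$} (Greenberg, 1979) {\em Let $q>kn/(k+1)$, that is, $n>(k+1)r$. If preferences are continuous and convex, then every non-empty compact convex subset of $\re^k$ contains a policy which no policy in that subset dominates.}

\medskip
For such quotas $\KK=\PP$. To see this, apply Proposition $0'$ to a ball whose boundary points are all dominated by its centre, and use Fact 1(i).

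Our results, for the model of Section 2, are the following.

\head{Proposition 1} {\em (a) If $k>2q-n$, then global cycling is generic in $\PP$ and is generic in $\KK$. In particular, for a generic profile in $\KK$, every core point is accessible from every policy outside the core.

(b) If $k\le 2q-n$, there is a non-empty open set of profiles none of which is globally cycling.}

\head{Proposition 2} {\em Let $k\le2q-n$. Suppose that either $q\le kn/(k+1)$, or $k\ge3$ and $n-q\ge5$. Then there is a non-empty open set of profiles each of which has a non-empty core and a trap disjoint from the core.}

\head{Proposition 3} {\em Let $k=2$ and $q>2n/3$. At every profile, the core is approachable from every policy outside it.}

\medskip
These combine into a classification which includes all quotas up to three quarters.

\head{Corollary} {\em Suppose that $q\le3n/4$ or $n-q\ge5$. The profiles whose core is non-empty, but is not approachable from some policy outside it, have non-empty interior in $\PP$ if and only if
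\[
k\le2q-n\qquad\mbox{and}\qquad (k\ge3\ \mbox{ or }\ q\le2n/3).
\]}
\noindent Necessity follows from Propositions 1(a) and 3. Sufficiency follows from Proposition 2, since $3/4\le k/(k+1)$ for $k\ge3$.

\medskip
We prepare the proof of Proposition 1 with three Lemmata. The first is a version of the theorem of McKelvey (1979) for manifolds. The idea of showing that the boundary of a reachable set lies in one voter's indifference surface is his.

Let $f_1,\dots,f_{2r+1}$ be smooth functions on a manifold. Write $x\rhd y$ if $f_j(x)>f_j(y)$ for at least $r+1$ indices $j$. Call a point {\em exceptional} if some $df_j$ vanishes there, or if three of the differentials span a space of dimension at most one there. Consider these conditions.

\smallskip
\noindent (D1) No $f_j$ takes the same value at two distinct exceptional points.

\noindent (D2) For $j\ne l$, there are no three distinct points at which $(f_j,f_l)$ takes the same value and at each of which $df_j,df_l$ are linearly dependent.

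\head{Lemma 1} {\em Let $M$ be a compact connected manifold without boundary, of dimension at least two, on which (D1) and (D2) hold. Let $C\subseteq M$ be a closed set with non-empty interior such that $y\in C$ and $x\rhd y$ imply $x\in C$. Then $C=M$.}

\head{Proof.} Since $\rhd$ is open, $y\in C$ and $x\rhd y$ imply $x\in int(C)$. So we may replace $C$ by $cl(int(C))$. Suppose $C\ne M$. Then $F=bd(C)$ is non-empty and compact, and
\begin{equation}\label{stable}
\mbox{there are no $x,y\in F$ with $x\rhd y$.}
\end{equation}
As the number of functions is odd, any two points of $F$ therefore give the same value to some $f_j$.

An open set $V$ which meets $F$ meets both $int(C)$ and $M\setminus C$, so $V\setminus F$ is disconnected. In particular $F$ has no isolated points. By a {\em $j$-piece} we mean a non-empty relatively open subset of a level set of $f_j$ on which $df_j\ne0$. We make two observations.

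(a) If $z\in F$, $df_j(z)\ne0$ and $f_j$ is constant on a neighbourhood of $z$ in $F$, then some neighbourhood of $z$ in $F$ is a $j$-piece. Indeed, take a small coordinate ball $V$ around $z$ in which the level set is a hyperplane section. This section contains $F\cap V$. If $F$ missed one of its points, $V\setminus F$ would be connected.

(b) If $l\ne j$, then $f_l$ is not constant on any $j$-piece. Otherwise any three points of the piece would violate (D2).

Fix $y\in F$. The finitely many closed sets $F\cap\{f_j=f_j(y)\}$ cover $F$, so one of them has non-empty interior in $F$. This interior is infinite, so by (D1) it contains a point where $df_j\ne0$. By (a), $F$ contains a $j$-piece $P$. Now take any $y'\in F$. The sets $P\cap\{f_l=f_l(y')\}$ cover $P$, so one of them has non-empty interior in $P$. By (b) its index is $j$. Thus $f_j(y')$ equals the value of $f_j$ on $P$. We have shown that $f_j$ is constant on $F$.

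Pick $l\ne j$. By (b), $f_l$ attains its maximum and its minimum over $F$ at distinct points. By (D1) one of these, say $z$, is not exceptional. Suppose that it is the maximizer; the other case is symmetric. By (a), a neighbourhood $P'$ of $z$ in $F$ is a $j$-piece. Then $df_l(z)$ is a multiple of $df_j(z)$. As $z$ is not exceptional, none of the other $2r-1$ differentials vanishes identically on the tangent space of $P'$ at $z$. Choose a tangent vector on which all of them are non-zero. After reversing it if necessary, at least $r$ of them are negative on it.

The points of $P'$ at which these $r$ functions are all smaller than at $z$ thus form a non-empty relatively open set. By (b) this set contains a point $z'$ with $f_l(z')\ne f_l(z)$, and so $f_l(z')<f_l(z)$. Then $z\rhd z'$, contradicting (\ref{stable}). \qed

\head{Lemma 2} {\em Let $k>m$, $u\in\PP$ and $x_0\in\re^k$. Arbitrarily close to $u$ there is a profile $v$ with the same gradients at $x_0$ and with the following properties.

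(i) The open set $\Omega$ of points $x\ne x_0$ at which $\nabla v_1,\dots,\nabla v_m$ are linearly independent is connected and dense.

(ii) Let $I$ be a set of $m-1$ voters and let $c\in\mathbb{Q}^I$, $c\ne u_I(x_0)$. Then $c$ is a regular value of $v_I$, and the restrictions of the other $2r+1$ pay-offs to $\{v_I=c\}$ satisfy (D1) and (D2).}

\head{Proof.} Take $x_0=0$. Fix a small $\eta>0$ and put
\[
v_i(x)=u_i(x)-\eta|x|^2+|x|^2e^{-|x|^2}P_i(x),
\]
where the $P_i$ are polynomials of degree at most five. For all small $P=(P_i)$ this is a profile close to $u$, with the same values and gradients at $0$. In particular the level sets in (ii) avoid $0$.

Let $x_1,\dots,x_s$ be distinct non-zero points, $s\le3$. The map sending $P$ to the values and gradients of all the $v_i$ at these points is affine and onto. This is because an affine function times $\prod_{b\ne a}|x-x_b|^2$ can have any value and gradient at $x_a$, and has zero value and gradient at the other points. We may therefore use the parametric transversality theorem (Hirsch, 1976, Chapter 3). For almost every $P$, the map sending $(x_1,\dots,x_s)$ to these values and gradients is transverse to each member of any prescribed countable family of submanifolds. In particular it misses those of codimension greater than $sk$.

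Recall that the $a\times b$ matrices of rank $t$ form a submanifold of codimension $(a-t)(b-t)$. Put $d=k-m+1\ge2$. The condition that $v_I(x)=c$ with dependent gradients has codimension at least $(m-1)+(d+1)=k+1$. So it never occurs.

Where the gradients of $v_I$ are independent, the differential of $v_j$ on the level set is the class of $\nabla v_j$ in the $d$-dimensional quotient by their span. Hence being an exceptional point of $\{v_I=c\}$ has codimension at least
\[
(m-1)+\min\{d,\,2(d-1)\}=k.
\]
A violation of (D1) requires two such points and one equality of values, so it has codimension at least $2k+1$. Lying in $\{v_I=c\}$ with two dependent differentials has codimension at least $(m-1)+(d-1)=k-1$. A violation of (D2) requires three such points and four equalities of values, so it has codimension at least $3k+1$. This gives (ii).

By transversality, the complement of $\Omega$ is a finite union of submanifolds of codimension at least $k-m+1\ge2$, one of them being $\{0\}$. This gives (i). \qed

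The next Lemma uses the mechanism behind the known robust cores at ideal points (see Schofield et al., 1988, and Saari, 1997): a voter who is surrounded by the others has a veto. From now on $B$ is the closed ball of radius $2$ about the origin.

\head{Lemma 3} {\em Let $(g_i)_{i\ge2}$ be $r$-spread and let $\delta>0$. Let $u$ be a profile with $u_1(x)=-|x|^2$ on $B$, and with $u_i(x)=g_i\cdot x-\delta|x|^2$ for $i\ge2$ and $1/2\le|x|\le2$. For every profile $v$ close enough to $u$, the set $A=\{v_1\ge-1\}$ is a trap, and $\{|x|\le1/2\}\subset int(A)\subset A\subset B$.}

\head{Proof.} For $v$ near $u$ we have $v_1>-1$ on $\{|x|\le1/2\}$ and $v_1<-1$ on $bd(B)$. The inclusions follow by concavity. The functions $E_i=(v_i-\delta v_1)-(u_i-\delta u_1)$ have small gradients on $B$. For distinct $a,b\in bd(A)$, voter 1 is indifferent, and for $i\ge2$
\[
v_i(b)-v_i(a)=g_i\cdot(b-a)+E_i(b)-E_i(a).
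\]
This is negative for at least $r$ voters. So $b$ does not dominate $a$.

Suppose that $x\notin int(A)$ dominates $y\in int(A)$. The line through them meets $bd(A)$ at a point $b$ of the segment $(y,x]$, and at a point $a$ on the other side of $y$. By Fact 1(i), each voter who prefers $x$ to $y$ has $v_i(b)>v_i(y)>v_i(a)$. So $b\succ a$, a contradiction. \qed

\head{The remainder of the proof of Proposition 1}

\step{Step 1: The globally cycling profiles form a $G_\delta$ set.} If $y\notin K$, the open set $R(y)\setminus K$ is non-empty, since it contains the points close to $y$ on a segment towards a dominating policy. So it contains a rational point. Hence a profile is globally cycling if and only if, for every $y\in\mathbb{Q}^k$ and every positive integer $t$, either $y\in K$ or $\{|x|\le t\}\subset R(y)$. The first alternative is a closed condition on the profile. The second is open, by compactness. Their union is $G_\delta$, and so is the countable intersection of these unions.

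\smallskip
For part (a) it remains to prove density. It suffices to show that a profile $v$ as in Lemma 2 is globally cycling. Indeed, if $u\in\KK$ we take $x_0$ in its core, and then $v\in\KK$ by Fact 1(ii). So fix such a $v$ and a policy $y$ outside its core, and put $A=cl(R(y))$. This set has non-empty interior.

\step{Step 2: A component $M$ of a level set as in Lemma 2(ii) which meets $int(A)$ lies in $A$.} The manifold $M$ has dimension $k-m+1\ge2$. It is compact because $I\ne\emptyset$. On $M$ the $m-1$ voters in $I$ are indifferent. Together with any $r+1$ of the others they make up $m+r=q$ voters. So Fact 1(iii) shows that $C=A\cap M$ satisfies the hypothesis of Lemma 1, and $M\subset A$.

\step{Step 3: $A=\re^k$.} Each point of $\Omega$ has a neighbourhood $Q\subset\Omega$ which is an open box in a coordinate system whose first $m$ coordinates are $v_1,\dots,v_m$. Suppose an open sub-box $Q'$ lies in $A$, and choose any coordinate direction. Along the segments of $Q$ in that direction, $v_I$ is constant for some $I\subset\{1,\dots,m\}$ with $m-1$ members. By Step 2, such a segment lies in $A$ if it meets $Q'$ and its value of $v_I$ is rational and different from $u_I(x_0)$. As $A$ is closed, it contains the box obtained by extending $Q'$ across $Q$ in that direction.

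Treating the $k$ directions in turn, we see that $Q\subset A$ whenever $Q$ meets $int(A)$. So the non-empty set $\Omega\cap int(A)$ is open and closed in $\Omega$. By Lemma 2(i), $A=\re^k$. Fact 1(iv) now gives $R(y)=\re^k$, which proves (a).

\step{Step 4: Part (b).} If $k\le m$ then $n-1\ge2r+k-1$. By Fact 2 there is an $r$-spread family $(g_i)_{i\ge2}$, and we may take $|g_i|<1/2$. Put $u_1=-|x|^2$ and $u_i=g_i\cdot x-|x|^2$, and fix $y$ with $|y|=1/2$. At all nearby profiles the origin dominates $y$, while $R(y)\subset B$ by Lemma 3. \qed

Proposition 2 needs two constructions, according to whether or not Greenberg's condition holds. We give one Lemma for each.

\head{Lemma 4} {\em Let $k\le m$ and $n\le(k+1)r$. There are vectors $w_0,\dots,w_k$ which span $\re^k$ and sum to zero, and non-zero vectors $g_2,\dots,g_n$, such that:

(i) for each $l$, $g_i\cdot w_l>0$ for at least $q-1$ indices $i$;

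(ii) arbitrarily close to $(g_i)$ there are an $r$-spread family $(g_i^+)$ and a family $(g_i^-)$ at least $q$ members of which have positive inner product with a common vector;

(iii) there is an $r$-spread family of $n-1$ vectors of which $r$ have negative, and all the rest positive, inner product with $w_0$.}

\head{Proof.} Start with an $r$-spread family of $2r+k-1\le n-1$ vectors. A hyperplane through the origin has at least $r$ of them on each side. So it contains at most $k-1$ of them, and any $k$ of them are independent. Let $W$ be the open cone of vectors having negative inner product with $r$ members and positive inner product with all the rest.

Let $b_1,\dots,b_k$ be the basis dual to the first $k$ members. Each $\pm b_j$ is orthogonal to $k-1$ members, and so splits the others into $r$ and $r$. Adding a small positive multiple of $b_1+\dots+b_k$ moves it into $W$. Hence $W$ lies in no half-space $\{w:g\cdot w\ge0\}$ with $g\neq0$, and $0$ is in its convex hull. By Carath\'eodory's theorem, at most $k+1$ elements of $W$ sum to zero. Dividing one of them into equal parts and then perturbing, we obtain $w_0,\dots,w_k\in W$ which span $\re^k$ and sum to zero.

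Identify a vector $g$ with the row $(g\cdot w_l)_{l=0}^k$. Every row with sum zero arises in this way. Our family becomes a table with no zero entry and exactly $r$ negative entries in each column. If the table has fewer than $(k+1)r$ rows, some row $g$ has at least two negative entries. Partition their positions into non-empty sets $L$ and $L'$. Let $h$ be the row equal to $-1/\#L$ on $L$, to $1/\#L'$ on $L'$, and to $0$ elsewhere. Replace $g$ by the two rows $g/2\pm th$, with $t$ large.

The new rows are negative exactly on $L$ and on $L'$ respectively, and are positive elsewhere. They sum to $g$, so the family is still $r$-spread. As $n-1<(k+1)r$, we can repeat this until there are $n-1$ rows. This proves (iii).

Now select one negative entry in each row. Move each row linearly to the row which has $-k$ in the selected position and $1$ elsewhere. Along the way the rows stay non-zero and positive entries stay positive. So (i) holds throughout, since $n-1-r=q-1$. At the end there are only $n-1<(k+1)r$ negative entries. Some column then has fewer than $r$, and the family is not $r$-spread.

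Let $(g_i)$ be the first family on this path which is not $r$-spread. It is a limit of $r$-spread families. There is also a $w\ne0$ with $g_i\cdot w\ge0$ for at least $(n-1)-(r-1)=q$ indices. Take $g_i^-=g_i+\eta w$ with $\eta>0$ small. \qed

For $d\ge2$, write the points of $\re^d$ as $x=(x',x'')\in\re^2\times\re^{d-2}$. Let $\Gamma=\{|x'|=1,\ x''=0\}$, oriented anticlockwise.

\head{Lemma 5} {\em Let $s\ge1$. Let $h\ge2s+1$ if $d=2$, and $h\ge4s+d-2$ if $d\ge3$. There are $h$ smooth functions on $\re^d$ with negative definite Hessians such that, at each point of $\Gamma$, their gradients are $s$-spread and all but at most $s+1$ of the functions have positive derivative along $\Gamma$.}

\head{Proof.} The vertices $p_i$ of a regular $(2s+1)$-gon centred at the origin of $\re^2$ are $s$-spread. Take as the first $2s+1$ functions $p_i\cdot x'-\eta|x|^2$, with $\eta>0$ small. At each point of $\Gamma$ at least $s$ of them have positive derivative along $\Gamma$, and on some open arc $s+1$ of them do.

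Assign disjoint sub-arcs of that arc to the remaining indices. For each such index $i$, choose a smooth compactly supported function $\phi_i$ on $\re^2$ whose derivative along the unit circle is positive outside the sub-arc of $i$. Take the function $\phi_i(x')+p_i''\cdot x''-L|x|^2$, with $L$ large enough to make its Hessian negative definite. If $d\ge3$, choose the family $(p_i'')$ to be $s$-spread in $\re^{d-2}$. Fact 2 allows this, since $h-2s-1\ge2s+d-3$. The claim about derivatives along $\Gamma$ now holds by construction.

Consider a direction $(\xi',\xi'')\ne0$ at a point of $\Gamma$. If $\xi'\ne0$, at least $s$ of the first $2s+1$ functions have negative derivative in that direction. If $\xi'=0$, at least $s$ of the others do. \qed

\head{The remainder of the proof of Proposition 2}

\head{Case 1: $n\le(k+1)r$.} We build a trap inside $B$ and then attach a core point far away.

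\step{Step 1: The location of the core point.} Take the vectors of Lemma 4. Since $n-1\ge2r+1$, there are a unit vector $e$ and a set $S\subset\{2,\dots,n\}$ of $r+1$ voters with $g_i\cdot e>0$ for $i\in S$. Relabel so that $2\in S$. Rotating the family in Lemma 4(iii), we obtain an $r$-spread family $(h_i)_{i\ne2}$ with $h_i\cdot e<0$ for all $i\in N\setminus S$. Put $h_2=0$. Let $x_0$ be so large a positive multiple of $e$ that, for all $x\in B$,
\begin{equation}\label{far}
g_i\cdot(x_0-x)>0\quad(i\in S),\qquad h_i\cdot(x-x_0)>0\quad(i\notin S).
\end{equation}

\step{Step 2: The pay-offs on $B$.} Let $\chi$ be smooth, equal to $1$ near the origin and to $0$ for $|x|\ge1/2$. Put $f_1(x)=-|x|^2$ and
\[
f_i(x)=g_i^+\cdot x+\chi(x)\,(g_i^--g_i^+)\cdot x-\delta|x|^2\qquad(i\ge2).
\]
Choose first $\delta>0$ small, and then $(g_i^\pm)$ close enough to $(g_i)$. Then every $f_i$ lies in $\UU$, and each $w_l$ is approved throughout $B$ by at least $q-1$ of the voters $2,\dots,n$. By (\ref{far}) we also have $f_i(x_0)>\max_Bf_i$ for $i\in S$.

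Every point of $B$ is dominated. At $x\ne0$ we have $\nabla f_1(x)\ne0$, so voter 1 approves some $w_l$ and supplies the last vote needed. At the origin $\nabla f_i=g_i^-$ for $i\ge2$, and $q$ of these voters approve a common direction.

\step{Step 3: The pay-offs near $x_0$.} Put
\[
\phi_i(x)=c_i+\lambda_i\big(h_i\cdot(x-x_0)-\eta|x-x_0|^2\big),
\]
where $\eta>0$ is so small that the bracket is positive on $B$ for $i\notin S$. For $i\notin S$, take $c_i=f_i(x_0)-1$ and $\lambda_i$ large. For $i\in S$, take $c_i$ strictly between $\max_Bf_i$ and $f_i(x_0)$, and $\lambda_i>0$ small. In both cases $f_i<\phi_i$ on $B$ and $f_i(x_0)>\phi_i(x_0)$.

Let $\mu$ be a smooth convex function equal to $|t|$ outside a sufficiently small interval around $0$. Define the smoothed minimum
\[
u_i=\tfrac12\big(f_i+\phi_i-\mu(f_i-\phi_i)\big).
\]
Since $|\mu'|\le1$ and $\mu''\ge0$, its Hessian is a convex combination of those of $f_i$ and $\phi_i$ plus a negative semidefinite matrix. Also $u_i\le f_i$. So $u_i\in\UU$. It equals $f_i$ near $B$ and $\phi_i$ near $x_0$.

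\step{Step 4: Perturbations.} Let $v$ be close to $u$. By compactness, every point of $B$ is still dominated. By Lemma 3, $B$ contains a trap. The ideal point of voter 2 is close to $x_0$. The gradients of the other voters there are close to the $\lambda_ih_i$, and so are $r$-spread. Thus no direction is approved there by more than $n-1-r=q-1$ voters, and that ideal point is in the core.

\head{Case 2: $n>(k+1)r$, $k\ge3$ and $r\ge5$.} Now every profile has a core. By Proposition $0'$ any convex trap meets it, so our trap will be ring-shaped. We divide the voters into two groups. In effect, a successful proposal moves one group a little way round the ring, against the wishes of at most $r$ of its members, and leaves the other group almost indifferent. The last coordinate of the policy records whose turn it is.

\step{Step 1: The two groups.} Let $d=k-1$. Let $s_+$ and $s_-$ be $(r+1)/2$ rounded up and down. Then $s_++s_-=r+1$ and $s_\pm+1\le r$. We partition $N$ into groups $N_\sigma$, $\sigma=\pm1$, each large enough for Lemma 5 with $s=s_\sigma$ and with $\#N_\sigma\ge r+s_\sigma+2$.

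For $k=3$ this requires $3r+5$ voters, and $n\ge4r+1\ge3r+5$. For $k\ge4$ the bound of Lemma 5 is the larger one, and we require $4r+2k-2$ voters. This is at most $(k+1)r+1\le n$, because $(k-3)(r-2)\ge3$. Give the members of each group the functions $f_i$ of Lemma 5.

Let $\Phi$ be the squared distance to $\Gamma$, which is smooth near $\Gamma$. Let $X$ be a smooth vector field on $\re^d$ equal to $(-x_2,x_1,0,\dots,0)-\nabla\Phi$ near $\Gamma$. It is the unit tangent on $\Gamma$, and $X\cdot\nabla\Phi=-4\Phi$ near $\Gamma$. Put $a_i=\nabla f_i\cdot X$. By compactness we can fix a thin tube $T=\{\Phi\le\tau\}$ and a $c>0$ such that, for all $x\in T$ and both $\sigma$, we have $|X(x)|\ge c$ and:

\smallskip
\noindent (T1) for each $\zeta\in\re^d$, at least $s_\sigma$ members of $N_\sigma$ have $\nabla f_i(x)\cdot\zeta\le-c|\zeta|$;

\noindent (T2) the inequality $a_i(x)\ge c$ fails for at most $r$ members of $N_\sigma$, and holds for at least $r+1$ of them.

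\step{Step 2: The pay-offs.} Let $\psi(z)=-z^2-\frac1{10}\sin4z$. Then
\[
\psi''\le-\tfrac25,\qquad\psi'(0)=-\tfrac25,\qquad\psi(1)>\psi(-1).
\]
Write policies as $(x,z)\in\re^d\times\re$, and put $A=T\times[-1,1]$. For $i\in N_\sigma$ let
\[
u_i(x,z)=f_i(x)+\eps\big(\sigma z\,a_i(x)+\delta\,\psi(\sigma z)\big).
\]
We use three small positive numbers, chosen in this order: $\theta$ (which appears in Step 4), then $\delta$, then $\eps$. The constants in the $O(\cdot)$ terms depend on none of them.

Fix $L$ with $A$ inside the open ball of radius $L$ about the origin. On the ball of radius $3L$, the Hessian of $u_i$ has diagonal blocks $D^2f_i+O(\eps)$ and $\eps\delta\psi''$, and off-diagonal blocks $O(\eps)$. So it is negative definite there when $\eps$ is small relative to $\delta$.

To obtain a member of $\UU$, multiply $u_i$ by a cut-off function which equals $1$ up to radius $2L$ and vanishes beyond radius $3L$. Then subtract a large multiple of $\beta(|x|^2+z^2)$, where $\beta$ is smooth and convex, vanishes on $[0,L^2]$ and has $\beta'>0$ beyond. This changes nothing near $A$.

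\step{Step 3: Every point of $A$ is dominated.} Given $(x,z)\in A$, choose $\sigma$ with $\sigma z\ge0$, and consider the direction $(\eps X(x),-\sigma)$. For $i\in N_\sigma$, the derivative of $u_i$ in this direction is $\eps(-\delta\psi'(|z|)+O(\eps))$. This is positive because $\psi'(|z|)\le-\frac25$. For $i\in N_{-\sigma}$ the derivative is $\eps(2a_i(x)+O(\delta+\eps))$. By (T2), this is positive with at most $r$ exceptions.

\step{Step 4: The boundary of $A$.} We claim that there is a $\kappa>0$ such that, for all distinct $a\in A$ and $b\in bd(A)$,
\begin{equation}\label{block}
u_i(b)-u_i(a)\le-\kappa|b-a|\quad\mbox{for at least $r+1$ voters.}
\end{equation}
Write $a=(x,z)$ and $b=(x+\eps\xi,\,z+\omega t)$, with $t\in[0,2]$ and $\omega=\pm1$. Put
\[
\rho=|\xi|+t\ge|b-a|,\qquad\zeta_\omega=\xi+tX(x),\qquad\zeta_{-\omega}=\xi-tX(x).
\]
The function $f_i$ is concave and $a_i$ is Lipschitz on bounded sets. So, for $i\in N_\sigma$,
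\begin{equation}\label{main}
\frac{u_i(b)-u_i(a)}{\eps}\le\nabla f_i(x)\cdot\zeta_\sigma
+\delta\big(\psi(\sigma z+\sigma\omega t)-\psi(\sigma z)\big)+O(\eps\rho).
\end{equation}
The middle term is $O(\delta\rho)$. Say that a voter {\em objects} if the left side is at most $-\kappa'\rho$, where $\kappa'>0$ is a sufficiently small constant independent of $a$ and $b$. It suffices to find $r+1$ objectors.

By (T1), if $|\zeta_\sigma|\ge\theta\rho$ then at least $s_\sigma$ members of $N_\sigma$ object. If this holds for both signs we are done. Otherwise $|\xi|\le t|X(x)|+\theta\rho$. With $\theta\le1/2$ this gives $t\ge c_1\rho$, where $c_1=1/(2+2\max_T|X|)$. In particular $t>0$ and $\rho\le2/c_1$. There are two possibilities.

Suppose $|\zeta_\omega|<\theta\rho$. Then $\zeta_{-\omega}=-2tX(x)+O(\theta\rho)$. By (T2), the first term on the right of (\ref{main}) is at most $-2cc_1\rho+O(\theta\rho)$ for at least $r+1$ members of $N_{-\omega}$. All of these object.

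Suppose instead $|\zeta_{-\omega}|<\theta\rho$. Then $|\zeta_\omega|\ge(2cc_1-\theta)\rho\ge\theta\rho$, so at least $s_\omega$ members of $N_\omega$ object. Let $\hat x=x+\eps\xi$, so that $\xi=tX(\hat x)+O((\theta+\eps)\rho)$. If $\hat x$ were in $bd(T)$, Taylor's formula at $\hat x$ would give
\[
\Phi(x)=\tau+\eps\big(4\tau t+O((\theta+\eps)\rho)\big)>\tau ,
\]
contrary to $x\in T$. As $b\in bd(A)$ and $t>0$, it follows that $z+\omega t=\omega$. For the group $N_{-\omega}$, the middle term of (\ref{main}) is then
\[
\delta\big(\psi(-1)-\psi(t-1)\big)\le-\tfrac12\delta t\big(\psi(1)-\psi(-1)\big),
\]
by concavity of $\psi$. By (T1), the first term is non-positive for at least $s_{-\omega}$ members of this group. They object, since $t\ge c_1\rho$ and $\eps$ is small relative to $\delta$. Again there are $r+1$ objectors, and (\ref{block}) is proved.

\step{Step 5: Perturbations.} Let $v$ be close to $u$. By Step 3 and compactness, its core misses $A$. We may assume that $|\nabla v_i-\nabla u_i|<\kappa$ on the convex hull of $A$. By (\ref{block}), no point of $bd(A)$ then dominates a point of $A$. If a point outside $int(A)$ dominated a point $y\in int(A)$, then by Fact 1(i) so would a point of $bd(A)$ on the segment joining them. Hence $A$ is a trap. The core is non-empty by Proposition $0'$. \qed

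\head{Proof of Proposition 3}

\smallskip
\noindent Let $y\notin K$ and $A=cl(R(y))$. Suppose that $A\cap K=\emptyset$. By Proposition $0'$, $K\ne\emptyset$. So $A$ is compact, by Fact 1(iv).

\step{Step 1: A vector field without zeros.} By Fact 1(ii), there are a smooth, locally finite partition of unity $(\chi_\alpha)$ on $\re^2\setminus K$ and directions $w_\alpha$ such that $w_\alpha$ is approved by at least $q$ voters wherever $\chi_\alpha>0$. Put $V=\sum_\alpha\chi_\alpha w_\alpha$.

The usual argument behind Greenberg's bound shows that $V$ has no zero. If $V(x)=0$, then by Carath\'eodory's theorem $0$ is a convex combination of at most three directions, each approved at $x$ by all but at most $r$ voters. Since $3r<n$, some voter approves all of them, which is impossible.

\step{Step 2: A trajectory of $V$ which starts in $A$ stays in $A$.} We use the standard argument for flow invariance (see Brezis, 1970). Let $x$ be near $A$, and let $a$ be a point of $A$ nearest to $x$. If $\chi_\alpha(a)>0$ then $a+tw_\alpha\in A$ for small $t>0$, by Fact 1(iii). So $(x-a)\cdot w_\alpha\le0$, and hence $(x-a)\cdot V(a)\le0$.

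Let $L$ be a Lipschitz constant for $V$ near $A$. Along a trajectory, the upper right derivative of the squared distance to $A$ is at most
\[
2(x-a)\cdot V(x)\le2(x-a)\cdot(V(x)-V(a))\le2L|x-a|^2 .
\]
By Gronwall's inequality, a distance which starts at zero stays at zero.

\step{Step 3: A closed orbit.} By the Poincar\'e--Bendixson theorem, a non-empty compact forward-invariant set without zeros contains a closed orbit (Hartman, 1964, Chapter VII). Let $\gamma\subset A$ be such an orbit, and let $D$ be the closed region which it bounds.

Take $x\in int(D)\setminus K$ and a policy $x'\succ x$. The ray from $x$ pointing away from $x'$ meets $\gamma$ at some point $a$. By Fact 1(i), $x\succ a$, and so $x\in A$. Thus $D\setminus K=D\cap A$. This set is non-empty, open and closed in $D$, so it is all of $D$. Then $V$ is defined and non-zero throughout $D$. This contradicts the fact that a closed orbit of a planar vector field encloses a zero (Hartman, 1964, Chapter VII). \qed

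\section{Some concluding remarks}

The classification is not complete for very high quotas. Propositions 1--3 do not decide whether the core can be robustly unapproachable when $3\le k\le2q-n$, $q>kn/(k+1)$ and $n-q\le4$. The construction in Case 2 needs only $r\ge3$ and enough voters for its Step 1. It therefore also covers $n-q\in\{3,4\}$, except when $(n,q,k)$ is $(13,10,3)$, $(16,13,4)$, $(17,14,4)$, $(21,17,4)$ or $(19,16,5)$. Within that range, these five triples and the rules with $n-q\le2$ remain open. The threshold for global cycling in Proposition 1 has no such exceptions.

Proposition 3 gives approachability, and we have not shown that the core is reached exactly in that case. In Proposition 2 we do not claim that the core is a singleton. Finally, Proposition 1(a) uses the assumption that all of $\re^k$ is feasible. This is what makes the level sets in its proof manifolds without boundary, and constrained policy sets would need a separate argument.

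\section*{References}

\begin{description}

\item Austen-Smith, D., Banks, J. S. (1999). Cycling of simple rules in the spatial model. Social Choice and Welfare, 16: 663-672.

\item Banks, J. S. (1995). Singularity theory and core existence in the spatial model. Journal of Mathematical Economics, 24: 523-536.

\item Bhattacharya, A., Ciardiello, F. (2026). On accessibility of the core in mutidimensional spatial majority voting situations. arXiv:2609.10029.

\item Brezis, H. (1970). On a characterization of flow-invariant sets. Communications on Pure and Applied Mathematics, 23: 261-263.

\item Cohen, L. (1979). Cyclic sets in multidimensional voting models. Journal of Economic Theory, 20: 1-12.

\item Gale, D. (1956). Neighboring vertices on a convex polyhedron. In Kuhn, H. W., Tucker, A. W. (eds.), Linear Inequalities and Related Systems, Princeton University Press, 255-263.

\item Greenberg, J. (1979). Consistent majority rules over compact sets of alternatives. Econometrica, 47: 627-636.

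\item Hartman, P. (1964). Ordinary Differential Equations, Wiley.

\item Hirsch, M. W. (1976). Differential Topology, Springer.

\item McKelvey, R. D. (1976). Intransitivities in multidimensional voting models and some implications for agenda control. Journal of Economic Theory, 12: 472-482.

\item McKelvey, R. D. (1979). General conditions for global intransitivities in formal voting models. Econometrica, 47: 1085-1112.

\item McKelvey, R. D., Schofield, N. (1986). Structural instability of the core. Journal of Mathematical Economics, 15: 179-198.

\item Saari, D. G. (1997). The generic existence of a core for $q$-rules. Economic Theory, 9: 219-260.

\item Schofield, N. (1978). Instability of simple dynamic games. Review of Economic Studies, 45: 575-594.

\item Schofield, N. (1983). Generic instability of majority rule. Review of Economic Studies, 50: 695-705.

\item Schofield, N., Grofman, B., Feld, S. L. (1988). The core and the stability of group choice in spatial voting games. American Political Science Review, 82: 195-211.

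\item Sengupta, A., Sengupta, K. (1996). A property of the core. Games and Economic Behavior, 12: 266-273.

\end{description}

\end{document}
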